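# A Short Route to Affine Currents in Neural Network Field Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capuozzo, Robinson and Suzzoni showed that bosonic and fermionic Fourier networks realize positive-level Wess–Zumino–Witten currents and stress tensors in a continuum limit. We give a short, self-contained proof for every rank and positive level. The main step is an elementary proof of the explicit Wakimoto formulas, which their argument imports. One matrix trace determines the operator products of the raising currents. A degree count then forces the remaining current relations and the Sugawara identity. We also recover the convergence of the charged neural observables and their level–rank pairing.

## 1 Introduction

Free-field realizations turn questions about interacting conformal field theories into Gaussian calculations. They suit neural network field theory, where correlators are averages over network parameters and wide networks are Gaussian [2, 3]. Capuozzo, Robinson and Suzzoni [1] used them to construct $\widehat{\mathfrak{su}}(N)_K$ in two ways. The first uses Wakimoto polynomials in bosonic neural fields. The second uses bilinears in fermionic neural fields and exhibits the conformal embedding

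$$\widehat{\mathfrak{su}}(N)_K\oplus\widehat{\mathfrak{su}}(K)_N\oplus\widehat{\mathfrak u}(1)_{NK}\subset\widehat{\mathfrak u}(NK)_1 .$$

No result in [1] is labelled a theorem. We take this realization, its leading result, as the main theorem and state it as Theorem 1. Its second analytic result, on charged observables, is Theorem 2.

The hard part of Theorem 1 is that the Wakimoto polynomials [4] close into the affine algebra and have a quadratic Sugawara tensor. For this, [1] relies on de Boer and Fehér [5], who carry out a long calculation of the full current–current product and of its normal-ordered trace. Feigin and Frenkel proved existence by comparing cohomology classes [6, 7]; see also [8], and [9] for the recent extension to superalgebras. Other proofs check the generator relations one by one [10], or use screening complexes [11], BRST reduction [12] or BV quantization [13].

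Our proof contracts two Wakimoto fields only when one of them is at most quadratic. It never computes the product of two lowering currents and never expands the Sugawara sum. It uses no cohomology, Serre relations or Hamiltonian reduction.

The idea that the raising currents control the whole realization is Feigin and Frenkel's. Lemma 4 below is an elementary substitute for the description of their commutant in [7], and our treatment of the stress tensor follows the commutant arguments there.

**Summary of contributions.**

- **The Wakimoto step.** Section 2.2 reduces it to a trace (Lemma 3), a degree count (Lemma 4) and the Jacobi identity. This is the principal simplification.
- **One limit for both substrates.** A single kernel governs all readouts and all three regulators of [1]. No Bessel integral is evaluated.
- **One identity for level–rank duality.** Equation (2.12) gives the stress decomposition, the coset presentation and the pairing of conformal blocks. This part is a compact form of the classical free-fermion argument [14].

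**For physics readers.** An anomaly in the product of two lowering currents would have negative charge. The highest such anomaly would commute with all raising currents, and no polynomial in the free fields has both properties.

**For machine learning readers.** Given its hidden layer, each network is exactly Gaussian, with a sample mean as its covariance. This familiar observation (see e.g. [15]) supplies the width limit.

Section 2 states and proves the main theorem, Section 3 treats charged observables, and Section 4 discusses scope. Appendix A contains the elementary width and regulator estimates.

## 2 Neural fields and their current algebras

**Architectures.** Fix integers $N\ge2$, $K\ge1$ and a real $\alpha$, and put $\kappa=K+N$. Draw $L$ independent frequencies $W_j=p_je^{i\varphi_j}$ from the probability law

$$Z^{-1}R_\epsilon(p)\,p^{2\alpha-1}\,dp\,\frac{d\varphi}{2\pi},\qquad 0<p_-<p<p_+<\infty .$$

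The regulator $R_\epsilon$ is $e^{-\epsilon p}$, $(1-e^{-p/\epsilon})e^{-\epsilon p}$ or $e^{-\epsilon(p+1/p)}$. Write $\vartheta_W(z)=Wz+\bar W\bar z$ and

$$U_j=\sqrt{2W_j}\,p_j^{-\alpha}\cos\vartheta_{W_j},\qquad V_j=i\sqrt{2W_j}\,p_j^{-\alpha}\sin\vartheta_{W_j}.$$

The fields of [1] are

$$\begin{aligned}
\phi&=2\sqrt{Z/L}\,\sum_j a_jp_j^{-\alpha}\cos(\vartheta_{W_j}+\theta_j),&
\chi&=e^{i\pi/4}\sqrt{Z/L}\,\sum_j(\xi_jU_j+\bar\xi_jV_j),\\
\beta&=i\sqrt{Z/L}\,\sum_j(b_jV_j-c_jU_j),&
\gamma&=\sqrt{Z/L}\,\sum_j(b_jU_j+c_jV_j).
\end{aligned}\tag{2.1}$$

The phases $\theta_j$ are independent and uniform. The weights $a_j,b_j,c_j$ are independent standard Gaussians. The $\xi_j,\bar\xi_j$ are Gaussian Grassmann variables with $\langle\xi_j\bar\xi_k\rangle=\delta_{jk}$. Different species share frequencies and phases and have independent weights.

The bosonic substrate has scalars $\phi^A$ for $1\le A<N$ and pairs $(\beta^{uv},\gamma^{uv})$ for $1\le u<v\le N$. The fermionic substrate has $\psi_I,\widetilde\psi_I=(\chi^{I,1}\pm i\chi^{I,2})/\sqrt2$, where $I$ labels a basis of $E=\mathbb C^N\otimes\mathbb C^K$.

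A *readout* is a Wick-ordered polynomial in $\partial\phi,\beta,\gamma$, or in $\psi,\widetilde\psi$, and their $\partial$-derivatives. As in [1], the ordering subtracts mean contractions for bosons and fixed-frequency contractions for fermions. We omit the colons. The *ordered limit* takes $L\to\infty$, then $(p_-,p_+)\to(0,\infty)$, then $\epsilon\to0$.

**Readouts.** Normalize Hermitian generators by $\operatorname{tr}(t^at^b)=\delta^{ab}/2$, and let $t^{D,A}$ be the diagonal ones. Let $X_+$ be the strictly upper triangular part of a matrix $X$, and set

$$g=1+\sum_{u<v}\gamma^{uv}E_{uv},\qquad \beta[X]=\sum_{u<v}\beta^{uv}X_{uv},$$

$$h=i\sqrt{2\kappa}\sum_At^{D,A}\partial\phi^A,\qquad \rho=\operatorname{diag}(N-1,\dots,1,0).$$

For traceless $t$, define

$$J^t=\beta\big[g\,(g^{-1}tg)_+\big]+\operatorname{tr}\big(h\,g^{-1}tg\big)-\operatorname{tr}\big((K+\rho)\,g^{-1}t\,\partial g\big),\tag{2.2}$$

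$$T_{\rm W}=\frac1{2\kappa}\operatorname{tr}h^2-\frac1\kappa\operatorname{tr}(\rho\,\partial h)-\beta[\partial g].\tag{2.3}$$

These are the readouts of [1, Appendix A.1]. The alternating sum over increasing sequences there is the geometric series for $g^{-1}$, and the Weyl vector there has components $\sqrt2\operatorname{tr}(\rho\,t^{D,A})$.

The fermionic readouts are

$$J^M=\widetilde\psi M\psi\quad(M\in\operatorname{End}E),\qquad T_F=-\tfrac12\big(\widetilde\psi\,\partial\psi+\psi\,\partial\widetilde\psi\big).$$

**Operator products.** The free theory has contractions

$$\partial\phi(z)\partial\phi(w)\sim-\frac1{(z-w)^2},\qquad \beta(z)\gamma(w)\sim-\frac1{z-w},\qquad \psi(z)\widetilde\psi(w)\sim\frac1{z-w},\tag{2.4}$$

diagonal in the species. For polynomials $F,G$, expand $F(z)G(w)$ by Wick's theorem and Taylor expand about $w$. Let $F_{(m)}G$ be the coefficient of $(z-w)^{-m-1}$. Record the poles in

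$$[F_\lambda G]=\sum_{m\ge0}\frac{\lambda^m}{m!}F_{(m)}G .$$

The level-$K$ affine relation then reads

$$[J^s{}_\lambda J^t]=J^{[s,t]}+\lambda K\operatorname{tr}(st).\tag{2.5}$$

We use two textbook facts [16]. First, even fields satisfy skew-symmetry and the Jacobi identity,

$$[G_\lambda F]=-[F_{-\lambda-\partial}G],\qquad [F_\mu[G_\lambda H]]=[[F_\mu G]_{\lambda+\mu}H]+[G_\lambda[F_\mu H]].$$

Second, for any currents obeying (2.5), the Sugawara field

$$S_{N,K}=\frac1\kappa\sum_aJ^{t^a}{}_{(-1)}J^{t^a}$$

is a Virasoro field of central charge $K(N^2-1)/\kappa$, and the currents are primary of weight one for it.

**Theorem 1 (Neural realization).**

1. *At fixed regulator, every correlator of readouts at distinct points is a polynomial in $1/L$. Its ordered limit exists and is the correlator of the free theory (2.4).*

*In that limit the following hold.*

2. *The currents (2.2) satisfy (2.5), and $T_{\rm W}=S_{N,K}$.*
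3. *The fermionic currents $J^{t\otimes1}$, $J^{1\otimes t}$ and $\mathring J=\widetilde\psi\psi$ generate commuting algebras $\widehat{\mathfrak{su}}(N)_K$, $\widehat{\mathfrak{su}}(K)_N$ and $\widehat{\mathfrak u}(1)_{NK}$. The field $T_F$ has central charge $NK$, and*
$$T_F=S_{N,K}+S_{K,N}+\frac1{2NK}\mathring J_{(-1)}\mathring J.\tag{2.6}$$
4. *In the bosonic $SU(NK)_1$ network, the currents $J^{t\otimes1}$ and the coset field $T_{\rm W}-S_{K,N}$ have the same joint correlators as $J^t$ and $T_{\rm W}$ in the $SU(N)_K$ network.*

Parts 2 and 3 are identities of polynomials. By part 1 they hold with arbitrary further readouts inserted.

### 2.1 The free-field limit

Condition on the frequencies and phases. The fields (2.1) are then linear in Gaussian weights, so Wick's rule is exact. A conditional correlator is therefore a polynomial in conditional contractions. Each contraction is a sample mean of a bounded function of one neuron.

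By (A.1), the expectation is a polynomial in $1/L$, and its constant term replaces each sample mean by its expectation. In that term either ordering convention removes the self-contractions.

To find the mean contractions, put

$$k_W(z)=2Zp^{-2\alpha}W\sin\vartheta_W(z),\qquad C(z)=\mathbb E\,k_W(z).\tag{2.7}$$

The addition formulas give the one-neuron contractions at $(z,w)$:

- $\chi\chi$ gives $k_W(z-w)$, and $\beta\gamma$ gives $-k_W(z-w)$.
- $\partial\phi\,\partial\phi$ gives $(\partial k_W)(z-w)$ after averaging the phase.
- $\gamma\gamma$ and $\beta\beta$ give $\pm2Zp^{-2\alpha}W\cos\vartheta_W(z+w)$, which is odd in $W$ and has mean zero.

Lemma A.1 shows that $C(z)\to1/z$ with all derivatives away from $z=0$. This proves part 1. ∎

### 2.2 Bosonic substrate and the raising currents

Throughout, $n$ is strictly upper triangular and $d$ is diagonal and traceless. For these matrices (2.2) is at most quadratic:

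$$J^n=\beta[ng],\qquad J^d=\sum_{u<v}(d_u-d_v)\,\beta^{uv}\gamma^{uv}+\operatorname{tr}(dh).\tag{2.8}$$

We use two gradings. The *weight* is one for $\beta$, $\partial\phi$ and each further derivative, and zero for $\gamma$. The *height* is $v-u$ for $\partial^k\beta^{uv}$, $u-v$ for $\partial^k\gamma^{uv}$, and zero for scalars. Contractions preserve total height.

Give the matrix $E_{uv}$ height $v-u$. The $(u,v)$ entries of $g^{\pm1}$ have height $u-v$, so $J^t$ has the height of $t$.

**Lemma 3 (Raising currents).** *Relation (2.5) holds when $s=n$ and $t$ is arbitrary. It also holds when $s$ and $t$ are both diagonal.*

*Proof.* Currents have weight one and no polynomial has negative weight. Hence only simple and double poles occur.

Consider the simple pole of $J^n(z)J^t(w)$. A double contraction leaves no field at $z$ and gives a pure double pole. Single contractions act on $J^t$ by the derivation $\delta$ that commutes with $\partial$ and satisfies

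$$\delta g=-ng,\qquad(\delta\beta)[X]=\beta[nX]\quad(X=X_+),\qquad\delta h=0.$$

Since $\delta(g^{-1})=g^{-1}n$, we have

$$\delta(g^{-1}tg)=g^{-1}[n,t]g,\qquad\delta(g^{-1}t\,\partial g)=g^{-1}[n,t]\,\partial g,\qquad\delta\big(\beta[gY_+]\big)=\beta[g\,\delta Y_+].$$

Thus $\delta J^t=J^{[n,t]}$.

The double pole has two sources. Put $y=g^{-1}tg$ and $m=g^{-1}ng$. Contracting $\beta(z)$ with $\partial g(w)$ gives

$$\operatorname{tr}\big((K+\rho)\,ym\big).$$

The double contraction gives minus the trace of the product of the Jacobians of $g\mapsto ng$ and $g\mapsto gy_+$. Write tangent vectors as $gX$ with $X=X_+$. The two Jacobians become $X\mapsto mX$ and $X\mapsto Xy_++[y,X]_+$, and their product is

$$X\longmapsto mXy_++(ymX)_+-(mXy)_+ .$$

For $X=E_{uv}$, the $(u,v)$ entry of the image is $(ym)_{uu}$, because $m_{uu}=0$. There are $N-u$ choices of $v>u$, so the trace is $\operatorname{tr}(\rho\,ym)$. The double pole is therefore

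$$\operatorname{tr}\big((K+\rho)\,ym\big)-\operatorname{tr}(\rho\,ym)=K\operatorname{tr}(tn).$$

For two diagonal matrices, (2.8) gives no simple pole. The double pole is

$$\kappa\operatorname{tr}(dd')-\sum_{u<v}(d_u-d_v)(d'_u-d'_v)=(\kappa-N)\operatorname{tr}(dd').\qquad∎$$

**Lemma 4 (Rigidity).** *Let $F$ be a polynomial of height at most zero with $[J^n{}_\lambda F]=0$ for all $n$. Then $F$ involves only the scalars. In particular, $F=0$ if its height is negative.*

*Proof.* The purely scalar part of $F$ commutes with every $J^n$. Subtract it, and suppose that something remains.

Say that a monomial has type $(b,c)$ if it has $b$ factors of the form $\partial^k\beta$ and $c$ of the form $\partial^k\gamma$. Among the types in $F$, choose $b$ largest and then $c$ smallest. Let $F_0\ne0$ be the part of $F$ of this type.

By (2.8), $J^{E_{uv}}$ is $\beta^{uv}$ plus a bilinear in $\beta$ and $\gamma$. A single contraction with the bilinear preserves type, and a double contraction lowers it by $(1,1)$. Since $F$ contains neither type $(b,c-1)$ nor type $(b+1,c)$, the part of $J^{E_{uv}}{}_{(k)}F$ of type $(b,c-1)$ is

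$$\beta^{uv}{}_{(k)}F_0=-k!\,\frac{\partial F_0}{\partial(\partial^k\gamma^{uv})}.$$

This vanishes for all $u<v$ and $k\ge0$, so $F_0$ contains no $\gamma$. Its height is at most zero, so it contains no $\beta$ either. Thus $F_0$ is purely scalar, a contradiction. ∎

**Currents.** For $s,t$ of definite height, consider the anomaly

$$\mathcal A_\lambda(s,t)=[J^s{}_\lambda J^t]-J^{[s,t]}-\lambda K\operatorname{tr}(st).$$

Its height is the sum of the heights of $s$ and $t$. If that sum is nonnegative, then one of $s,t$ is strictly upper triangular or both are diagonal. In that case $\mathcal A_\lambda(s,t)=0$ by Lemma 3 and skew-symmetry.

For negative height, use downward induction. Lemma 3, the Jacobi identity and invariance of the trace give

$$[J^n{}_\mu\,\mathcal A_\lambda(s,t)]=\mathcal A_{\lambda+\mu}([n,s],t)+\mathcal A_\lambda(s,[n,t]).\tag{2.9}$$

The anomalies on the right have greater height, so they vanish. Lemma 4, applied to each coefficient of $\lambda$, gives $\mathcal A_\lambda(s,t)=0$. This proves (2.5).

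**Stress tensor.** Let $J$ be $J^n$ or $J^d$. Single contractions of the quadratic part of $T_{\rm W}(z)$ with $J(w)$ give

$$\frac{J(w)}{(z-w)^2}+\frac{\partial J(w)}{z-w}.$$

The remaining contractions give a constant times $(z-w)^{-3}$. For $J^n$, the constant is minus the trace of the nilpotent map $X\mapsto nX$, which is zero. For $J^d$ it is

$$2\operatorname{tr}(\rho d)-\sum_{u<v}(d_u-d_v)=0.\tag{2.10}$$

These currents are therefore primary of weight one for both $T_{\rm W}$ and $S_{N,K}$, so they commute with $F=T_{\rm W}-S_{N,K}$.

The polynomial $F$ has height zero, so by Lemma 4 it involves only scalars. Commuting with all $J^d$ then means commuting with all $\partial\phi^A$. For $k\ge1$, the mode $(\partial\phi^A)_{(k)}$ acts as $-k!\,\partial/\partial(\partial^k\phi^A)$. Hence $F$ is constant, and since it has weight two, $F=0$. This proves part 2. ∎

### 2.3 Fermionic substrate and the coset presentation

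**Currents.** Wick's theorem gives

$$J^M(z)J^{M'}(w)=\frac{\operatorname{tr}_E(MM')}{(z-w)^2}+\frac{\widetilde\psi(z)MM'\psi(w)-\widetilde\psi(w)M'M\psi(z)}{z-w}+{:}J^M(z)J^{M'}(w){:}\,.\tag{2.11}$$

Thus $[J^M{}_\lambda J^{M'}]=J^{[M,M']}+\lambda\operatorname{tr}_E(MM')$. Substituting $t\otimes1$, $1\otimes t$ and $1$ gives the three commuting algebras and their levels.

**Stress tensor.** Let $M$ run over the row generators, the column generators and the identity. Put $c_M=1/\kappa$ for the generators and $c_1=1/(2NK)$. On $E\otimes E$, let $\sigma_N$ and $\sigma_K$ exchange the row and column factors. The completeness relation $2\sum_at^a\otimes t^a=\sigma_N-1/N$ and its column analogue give

$$\sum_Mc_M\,M\otimes M=\frac{\sigma_N+\sigma_K}{2\kappa}.\tag{2.12}$$

The full exchange is $\sigma_N\sigma_K$. So (2.12) annihilates antisymmetric tensors, and its image consists of symmetric tensors. Multiplying its two tensor factors gives $\sum_Mc_MM^2=(N+K)/(2\kappa)=1/2$.

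By (2.11),

$$J^M{}_{(-1)}J^M=(\partial\widetilde\psi)M^2\psi-\widetilde\psi M^2\partial\psi+{:}(\widetilde\psi M\psi)^2{:}\,.$$

Sum this with the weights $c_M$. The quartic terms cancel because $\psi_I\psi_J$ is antisymmetric, and the quadratic terms add up to $T_F$. This is (2.6). The central charges of its three commuting terms add up to

$$\frac{K(N^2-1)+N(K^2-1)}{\kappa}+1=NK,$$

which proves part 3. ∎

**Coset.** Comparing (2.6) for $(N,K)$ and for $(NK,1)$ gives $S_{NK,1}-S_{K,N}=S_{N,K}$ in the fermionic theory.

In either free theory, a current correlator is rational in its first point, vanishes at infinity, and has the poles prescribed by (2.5). By induction on the number of points, it depends only on the Lie algebra and the level. Laurent expansion extends this to correlators containing Sugawara fields. The fermionic identity therefore holds in all such correlators of the bosonic parent. Together with part 2, this proves part 4. ∎

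## 3 Charged readouts and four-point transport

**Ward data.** Take $K\ge2$ and fix the row or the column algebra, with modes $J^a_m$. Let $\mathcal H=\bigoplus_{n\ge0}\mathcal H_n$ be the module generated in the fermionic Fock space by a primary multiplet of conformal weight $\Delta$. Let $\mathsf V_1,\dots,\mathsf V_4$ be irreducible external representations with conformal weights $\Delta_i$.

As in [1], compatible Ward couplings are part of the input. They are equivariant maps $\mathcal U_n:\mathsf V_1\otimes\mathsf V_2\to\mathcal H_n$ and $\mathcal V_n:\mathcal H_n\to(\mathsf V_3\otimes\mathsf V_4)^*$ with

$$J^a_m\,\mathcal U_n=\mathcal U_{n-m}\,t_2^a,\qquad\mathcal V_n(J^a_{-m}\eta)=-\mathcal V_{n-m}(\eta)\circ t_3^a\qquad(1\le m\le n).\tag{3.1}$$

The sewing coefficient $F_n=\mathcal V_n\mathcal U_n$ is an invariant form on $\bigotimes_i\mathsf V_i$. Put $\nu=\Delta-\Delta_1-\Delta_2$ and $\Omega_{ij}=2\sum_at_i^at_j^a$. On invariant forms, define the Hermitian operators $\mathsf R_0=\Omega_{12}/\kappa$ and $\mathsf R_1=\Omega_{23}/\kappa$.

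**Angular observables.** For half-integer $r$, the neural mode at radius $\ell$ is

$$\chi_r(\ell)=\oint_{|z|=\ell}\frac{dz}{2\pi i}\,z^{r-1/2}\chi(z).$$

Expand $\mathcal U_n$ in creation modes. Extend $\mathcal V_n$ by zero on $\mathcal H_n^\perp$ and expand it in annihilation modes. Substitute neural modes at radii $\ell'<\ell$ respectively, and Wick order each polynomial at fixed frequencies. Let $F_{n,L}$ be the Berezin expectation of their product. It is a function of the sampled frequencies.

**Theorem 2 (Charged transport).**

1. *In the ordered limit, $F_{n,L}\to F_n$ in mean square, and hence in expectation. For $R_\epsilon=e^{-\epsilon p}$ on $0<p<\infty$ and $0<\alpha\le1$, the same holds whenever $\epsilon\to0$ and $L\epsilon^{2\alpha}\to\infty$.*
2. *On any branch, $F(x)=x^\nu\sum_nF_nx^n$ converges locally uniformly in $0<|x|<1$ and solves the Knizhnik–Zamolodchikov equation*
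$$F'=\Big(\frac{\mathsf R_0}x+\frac{\mathsf R_1}{x-1}\Big)F.$$
3. *Suppose the row and column representations form multiplets $\mathsf V_i\otimes\widetilde{\mathsf V}_i\subset\Lambda^{q_i}E$ with $\sum_iq_i=NK$. The wedge product defines a bilinear pairing $P$ such that*
$$x^{q_1q_2/(NK)}(1-x)^{q_2q_3/(NK)}P(F,\widetilde F)$$
*is constant for all row and column solutions $F,\widetilde F$. In the case studied in [1], $(N,K)=(2,3)$ and the multiplets are $E,E,(\mathbf3,\bar{\mathbf3}),(\mathbf3,\bar{\mathbf3})$. There $P$ is nondegenerate and unique up to scale.*

*Proof of 1.* We follow the moment counting of [1]. Wick's rule gives $F_{n,L}=Q_n(\Gamma)$ for a fixed polynomial $Q_n$ with $Q_n(\mathbf 1)=F_n$. Here $\Gamma_{rs}$, for $r,s>0$, is the sample mean of

$$f_{rs}(W)=\oint_{|z|=\ell}\frac{dz}{2\pi i}\oint_{|w|=\ell'}\frac{dw}{2\pi i}\,z^{r-1/2}w^{-s-1/2}\,k_W(z-w).$$

Lemma A.1 gives $\mathbb Ef_{rs}\to\delta_{rs}$. Applying (A.1) to the polynomial $\|Q_n(\Gamma)-F_n\|^2$ in $\Gamma$ and $\bar\Gamma$ settles the ordered limit.

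For the joint limit, $Z=\Gamma_{\!\rm Euler}(2\alpha)\,\epsilon^{-2\alpha}$. The two circle integrals produce the Bessel functions $\mathrm J_{r+1/2}(2p\ell)$ and $\mathrm J_{s-1/2}(2p\ell')$. Both are bounded and $O(p^{-1/2})$ at infinity, and the first is $O(p)$ at zero. Hence

$$|f_{rs}|\le c\,Zp^{-2\alpha}\min(p^2,1),\qquad\sup|f_{rs}|=O(Z),\qquad\mathbb E|f_{rs}|^2=O(Z).$$

A block of size $b$ in (A.1) therefore contributes $O(Z^{b-1})$. Every partition other than the one into singletons contributes $O(Z/L)$, which tends to zero.

*Proof of 2.* This is the standard derivation [17]. On $\mathcal H_n$,

$$\kappa(\Delta+n)=\sum_a\Big(J_0^aJ_0^a+2\sum_{m\ge1}J^a_{-m}J^a_m\Big).$$

Insert this between $\mathcal V_n$ and $\mathcal U_n$, and use equivariance and (3.1). The result is

$$(\nu+n-\mathsf R_0)F_n=-\mathsf R_1\sum_{j<n}F_j,$$

which is the differential equation, coefficient by coefficient. It also shows that $\sum_{j\le n}\|F_j\|$ grows by a factor $1+O(1/n)$ at each large step. So $\|F_n\|$ grows at most polynomially, and the series converges.

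*Proof of 3.* Let $\varepsilon$ be the invariant form $x_1\wedge\dots\wedge x_4\in\Lambda^{NK}E\cong\mathbb C$ on the four multiplets. Set $P(F,\widetilde F)=(\varepsilon,F\otimes\widetilde F)$, using the Hermitian product that is linear in its second argument.

The image of (2.12) is symmetric, so $\sum_Mc_M\,Mx\wedge My=0$ for $x,y\in E$. Each $M$ acts on $\Lambda E$ as a derivation, so the identity extends to all $x,y\in\Lambda E$. This says

$$\Big(\frac{\Omega_{ij}+\widetilde\Omega_{ij}}\kappa+\frac{q_iq_j}{NK}\Big)\varepsilon=0 .$$

These operators are Hermitian, so differentiating the stated product gives zero.

In the $(2,3)$ case both invariant spaces have dimension two. Evaluating $\varepsilon$ on $e_{13}$, $e_{23}$, $e_{11}\wedge e_{12}$, $e_{21}\wedge e_{22}$ shows that $P\ne0$.

On the row space, $\mathsf R_0$ has simple spectrum. One eigenvector is the product of the singlets in the pairs $(12)$ and $(34)$, and $\mathsf R_1$ maps it to a nonzero orthogonal vector. These two Hermitian operators therefore act irreducibly. Any pairing with the constancy property intertwines them with the shifted negative transposes of the column operators. Schur's lemma gives nondegeneracy and uniqueness. ∎

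The normalized responses of [1] multiply a matrix of blocks by the inverse of its value at a base point. Their convergence follows from continuity of matrix inversion.

## 4 Discussion and outlook

The bosonic proof is short because the raising currents are at most quadratic in the matrix coordinates $g$. Their zero modes then respect Wick ordering, and their double contraction with any current is a single trace. That trace also explains the coefficient $K+\rho$ in (2.2).

The constructions in [5–7] cover every simple Lie algebra and parabolic subalgebra. We have treated the case that the neural theorem requires. In other types one would need a replacement for the trace calculation in Lemma 3.

We have not revisited the numerical experiments of [1] or its closed forms for particular finite-width coefficients. The Ward couplings remain an input to Theorem 2, as they are in [1].

## Appendix A: Width and regulator estimates

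### A.1 Sample means

Let $\Gamma_i$ be the average over $L$ independent neurons of a bounded function $f_i$. Expand the product and group the terms by which neuron indices coincide:

$$\mathbb E\prod_{i=1}^r\Gamma_i=\sum_\pi\frac{L(L-1)\cdots(L-|\pi|+1)}{L^r}\prod_{b\in\pi}\mathbb E\prod_{i\in b}f_i .\tag{A.1}$$

The sum runs over set partitions of $\{1,\dots,r\}$. This standard expansion, also used in [1], is a polynomial in $1/L$ with constant term $\prod_i\mathbb Ef_i$.

*Remark.* The explicit bounds of [1, Proposition D.1] are not needed above, but they also have a shorter proof. Suppose $|f_i|\le B$, and put $\mu_i=\mathbb Ef_i$ and $X_k=\prod_{i\le k}\Gamma_i-\prod_{i\le k}\mu_i$. Then

$$X_k=\Gamma_kX_{k-1}+(\Gamma_k-\mu_k)\,\mu_1\cdots\mu_{k-1},\qquad \mathbb EX_k=\mu_k\mathbb EX_{k-1}+\mathbb E[(\Gamma_k-\mu_k)X_{k-1}].$$

Since $\|\Gamma_k-\mu_k\|_2\le B/\sqrt L$, induction and Cauchy–Schwarz give

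$$\|X_r\|_2\le\frac{rB^r}{\sqrt L},\qquad|\mathbb EX_r|\le\binom r2\frac{B^r}L .$$

Summing over the terms of a Pfaffian recovers both bounds, with constants smaller by factors of $\sqrt2$ and $2$.

### A.2 Removal of the regulator

**Lemma A.1.** *As the annulus is removed and then $\epsilon\to0$, the kernel $C(z)$ tends to $1/z$ with all derivatives, locally uniformly on $z\ne0$.*

*Proof.* The factors $Z$ and $p^{2\alpha}$ cancel in (2.7). Using the symmetry $W\mapsto-W$,

$$C(z)=\frac1{\pi i}\int_{p_-<|W|<p_+}R_\epsilon(|W|)\,e^{i\vartheta_W(z)}\,\frac{d^2W}{\bar W}.$$

Since $R_\epsilon\le e^{-\epsilon p}$, dominated convergence removes the annulus in $C$ and in all its derivatives.

As $\epsilon\to0$, $R_\epsilon\to1$ boundedly, so $C$ converges as a tempered distribution. The limit is homogeneous of degree $-1$, and its $\bar\partial$-derivative is $\pi^{-1}\int e^{i\vartheta_W}d^2W=\pi\delta^2$. It is therefore $1/z$.

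By Arzelà–Ascoli, it remains to bound each derivative of $C$ on compact subsets of $z\ne0$, uniformly in $\epsilon$. Split the integral with a fixed smooth cutoff into parts supported in $|W|\le2$ and in $|W|\ge1$. Every derivative of the first part is bounded, because $1/|W|$ is locally integrable.

For the second part, each factor of $R_\epsilon$ is a rescaling of $e^{-p}$, $e^{-1/p}$ or $1-e^{-p}$. Thus every $(p\,\partial_p)^kR_\epsilon$ is bounded independently of $\epsilon$. Take $m$ derivatives in $z,\bar z$, multiply by $|z|^{2k}$, and integrate by parts with $k$ Laplacians in $W$. The integrand is then uniformly $O(|W|^{m-1-2k})$, which is integrable once $2k>m+1$. ∎
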